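# A Square-Root Law for DPM-Solver: How Discretization Errors Accumulate Across Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

DPM-Solver samples from diffusion probabilistic models by stepping in the half log-SNR $\lambda$, whose range $\Lambda$ grows without bound as the end time tends to zero. Its convergence order does not say how errors accumulate over this range, and it does not distinguish DPM-Solver from Runge–Kutta methods of the same order. In this work, we show that the errors of DPM-Solver at different noise levels add in squares, although the sampler is deterministic. For every data distribution and the exact noise prediction model, the squared Hellinger error of DPM-Solver-$k$ with step sizes $h_i$ is at most $C\sum_i(dh_i)^{2k+1}$. Here $C$ is an absolute constant, and $d$ is controlled both by the dimension and by a metric entropy of the data. Thus uniform steps have error $O(\sqrt\Lambda\,h^k)$ in fixed dimension, whereas Runge–Kutta methods in $\lambda$ can have error of order $\Lambda h^k$. A Riesz product shows that the rate is sharp. For this distribution, DPM-Solver run to time zero with any small fixed step size produces a law that is singular with respect to the data.

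## 1 Introduction

Diffusion probabilistic models (DPMs) can be sampled by solving an ordinary differential equation (ODE) from noise to data [2]. Lu et al. [1] integrate the linear part of this ODE exactly and discretize the rest in the half log-SNR $\lambda$. The resulting DPM-Solver-$k$ has order $k$ for $k=1,2,3$, and DPM-Solver-1 is DDIM [3]. However, the Runge–Kutta (RK) methods that DPM-Solver outperforms have the same orders. Moreover, noiseless data sit at $\lambda=+\infty$, so the constant in an $O(h^k)$ bound depends on where sampling stops. This raises a question: *how do the errors of DPM-Solver accumulate along the $\lambda$ axis, and what does it sample if it is never stopped?*

Existing analyses accumulate errors in two ways. For stochastic samplers, the injected noise allows a chain rule for the KL divergence, so errors add in squares [4, 5, 6]. For deterministic samplers, this rule is unavailable, and the errors of the individual steps are summed in total variation [7, 8, 9]. With uniform steps on a range of length $\Lambda$, summing local errors of size $h^{k+1}$ gives $\Lambda h^k$.

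In this work, we show that this sum overestimates the error of DPM-Solver for every data distribution. The worst-case error is of order $\sqrt\Lambda\,h^k$. The reason lies in the exact treatment of the linear part, which makes the local error small in precisely those directions in which the ODE damps perturbations slowly.

Based on this observation, we prove that $O\big((d\Lambda)^{1+1/(2k)}\delta^{-1/k}\big)$ steps give Hellinger error $\delta$, where $d$ is an effective dimension. No smoothness, support or moment condition is needed, and there are no hidden logarithms. We prove a matching lower bound in $h$ and $\Lambda$, and we determine how fast the steps must shrink for the guarantee to survive at time zero. We also show that the RK methods in $\lambda$ tested in [1] violate the square-root law.

## 2 Diffusion ODEs and DPM-Solver

We review the ODE and the solver in coordinates that do not depend on the noise schedule.

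### 2.1 Diffusion ODEs in the Half Log-SNR

Let $x\sim\mu$, where $\mu$ is any probability measure on $\mathbb R^D$. Let $N$ be an independent standard Gaussian vector, with density $\varphi$. Dividing $x_t=\alpha_tx+\sigma_tN$ by $\sigma_t$ gives
$$z=e^\lambda x+N,\qquad \lambda=\log(\alpha_t/\sigma_t).$$
Denote the density of $z$ by $p_\lambda$. The exact noise prediction model and the posterior covariance are
$$\epsilon(z,\lambda)=\mathbb E[N\mid z]=-\nabla\log p_\lambda(z),\qquad K(z,\lambda)=\operatorname{Cov}(N\mid z)=I-\nabla\epsilon .$$
We write $|v|_K^2=v^\top Kv$. The diffusion ODE is
$$\frac{dz}{d\lambda}=z-\epsilon(z,\lambda).\tag{2.1}$$

Jensen's inequality gives $|\epsilon|^2\le-2\log((2\pi)^{D/2}p_\lambda)$, so the right side of Eq. (2.1) grows at most linearly in $z$. Its flow $\Phi$ from $\lambda$ to $\lambda+h$ is therefore a diffeomorphism, and it carries $p_\lambda$ to $p_{\lambda+h}$. Since $K\succeq0$, it satisfies $|\Phi(z)-\Phi(z')|\ge|z-z'|$.

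### 2.2 DPM-Solver and Its Output Law

One step of DPM-Solver has the form $\Psi(z)=z^{(S+1)}$, where
$$z^{(j)}=\rho_jz-\sum_{l<j}B_{jl}\,\epsilon_l,\qquad \epsilon_l=\epsilon(z^{(l)},\lambda+\log\rho_l),\qquad \sum_{l<j}B_{jl}=\rho_j-1 .\tag{2.2}$$
The coefficients $B_{jl}$ are real-analytic functions of $h$ that vanish at $h=0$, and $\rho_{S+1}=e^h$. The final updates are as follows.

- For $k=1$, $\Psi=e^hz-(e^h-1)\epsilon_1$.
- For $k=2$, $\Psi=e^hz-(e^h-1)\epsilon_2$, with $\rho_2=e^{h/2}$.
- For $k=3$, $\Psi=e^hz-(e^h-1)\epsilon_1-\frac32\big(\frac{e^h-1}h-1\big)(\epsilon_3-\epsilon_1)$, with $\rho_2=e^{h/3}$ and $\rho_3=e^{2h/3}$.

We call any scheme of the form (2.2) an *exponential solver of order $k$* if $\Psi(z)-\Phi(z)=O(h^{k+1})$ for each fixed $\mu,\lambda,z$. DPM-Solver-$k$ has this property [1, Appendix B]. So does any explicit RK method of order $k$ applied to $x_t/\alpha_t$ as a function of $\sigma_t/\alpha_t$.

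Given time steps $\lambda_0<\dots<\lambda_M$, put $h_i=\lambda_i-\lambda_{i-1}$ and $\Lambda=\lambda_M-\lambda_0$. Let $z_i$ be the $i$-th iterate from $z_0\sim p_{\lambda_0}$, and let $q_i$ be its law. We use the Hellinger distance,
$$H^2(q,p)=\int\big(\sqrt{dq}-\sqrt{dp}\big)^2 .$$
The distance $H$ dominates the total variation distance. For probability measures, $H^2=2$ means mutual singularity. Starting from another law $q_0$, such as a Gaussian, adds at most $H(q_0,p_{\lambda_0})$ to the error.

## 3 Error Accumulation of DPM-Solver

We first describe the mechanism, and then state the upper and lower bounds.

### 3.1 Structure of the Local Error

Our first observation is that the ODE damps perturbations of the law at a rate given by $K$. If a density $q$ is carried by Eq. (2.1), then $\xi=\nabla\log(q/p_\lambda)$ satisfies $d\xi/d\lambda=-K\xi$ along trajectories. This gives no uniform contraction, because $K$ can be arbitrarily degenerate.

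Our second observation is that the local error of DPM-Solver degenerates together with $K$. By the last identity in Eq. (2.2), the solver is exact in any direction in which the data do not vary. Quantitatively, its error in a direction $v$ is $O(h^{k+1}|v|_K)$, and so is the change that it causes in $\xi$. The damping can therefore absorb the interaction between a new error and all earlier ones:
$$h^{k+1}|\xi|_K\le h|\xi|_K^2+\tfrac14h^{2k+1}.$$
Only the last term accumulates.

The constants are governed by the spread of the posterior. Let $N,N'$ be conditionally independent draws of the noise given $z\sim p_\lambda$. Define the *effective dimension*
$$d_\lambda=1+\log\mathbb E\,e^{W/20},\qquad W=|N-N'|^2+\big||N|^2-|N'|^2\big| .$$

**Proposition 3.1 (Effective dimension).** *Let $n_\lambda\le\infty$ be the number of balls of radius $e^{-\lambda}/\sqrt D$ needed to cover the support of $\mu$. Then*
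$$d_\lambda\le\min\{1+\tfrac12D,\ 3+\tfrac12\log n_\lambda\}.$$

### 3.2 The Square-Root Law

The following theorem is our main result. It is proved in Appendix A, together with Proposition 3.1.

**Theorem 3.2 (Errors add in squares).** *For every exponential solver of order $k\ge1$, there is a constant $C$, depending only on the solver, such that for every dimension, every data distribution and all time steps,*
$$H^2(q_M,p_{\lambda_M})\le C\sum_{i=1}^M(d\,h_i)^{2k+1},\qquad d=\max_i d_{\lambda_i}.$$

In particular, uniform steps in $\lambda$ achieve $H\le\delta$ as soon as
$$M\ge C'(d\Lambda)^{1+\frac1{2k}}\,\delta^{-\frac1k}.\tag{3.1}$$
For data supported on $n$ points, $d=O(1+\log n)$ in any dimension.

### 3.3 Sharpness and Step Size Schedule

To attain the bound, the data must have structure at every scale. We use a Riesz product with a wide envelope:
$$\mu_*(dx)\ \propto\ \operatorname{sech}(\beta^2x)\prod_{n\ge1}\big(1+\beta\cos(b^nx)\big)\,dx .\tag{3.2}$$
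For an integer $b\ge3$ and $0<\beta<1$, the partial products converge weakly to a periodic measure without atoms. Its Fourier series is obtained by multiplying out the product [16, Ch. V, §7].

**Theorem 3.3 (Lower bound).** *There are $\beta$, $b$ and $c,C,h_*>0$ with the following property. Let $\mu=\mu_*$ and $\lambda_0\ge0$, and let the step sizes be monotone with maximum $h_{\max}\le h_*$. Then DPM-Solver-$k$, for $k=1,2,3$, satisfies*
$$1-\tfrac12H^2(q_M,p_{\lambda_M})\le\exp\Big(-c\sum_{i=1}^Mh_i^{2k+1}+Ch_{\max}^{2k}\Big).$$

The proof is in Appendix B. Rescaling the data shifts $\lambda$, and appending zero coordinates does not change $H$. Hence, for fixed $D$, any $\lambda_0$, uniform steps $h\le h_*$, and $\Lambda$ above an absolute constant, the two theorems give
$$\sup_\mu H(q_M,p_{\lambda_M})\asymp\min\{1,\sqrt\Lambda\,h^k\}.\tag{3.3}$$

Theorem 3.3 also supports the uniform schedule of [1]. A monotone schedule with $h_{\max}\le h_*$ that achieves $H\le1$ for all data must have $\sum_ih_i^{2k+1}=O(1)$. By Hölder's inequality, it uses $\Omega(\Lambda^{1+1/(2k)})$ steps. At fixed accuracy and dimension, uniform steps are thus minimax optimal among these schedules, up to a constant factor.

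### 3.4 Sampling at Time Zero

Now take infinitely many steps, with $\lambda_i\to\infty$. Put $y_i=e^{-\lambda_i}z_i$, which is the iterate on the scale of the data.

**Corollary 3.4 (Threshold at time zero).** *For DPM-Solver-$k$, $k=1,2,3$, the following hold.*

1. *For every $\mu$, each vague limit point $q_\infty$ of the laws of $y_i$ satisfies $H^2(q_\infty,\mu)\le C\sum_{i\ge1}(Dh_i)^{2k+1}$.*
2. *Under the hypotheses of Theorem 3.3, $y_i$ converges for every initial value. If $\sum_ih_i^{2k+1}=\infty$, the law of the limit is singular with respect to $\mu_*$, for every absolutely continuous initial law.*

For example, let $h_i=h\,i^{-\gamma}$ with $0\le\gamma\le1$. If $\gamma>1/(2k+1)$, the error at time zero is $O(h^k)$, uniformly over all data in $\mathbb R^D$. If $\gamma\le1/(2k+1)$, the output for $\mu_*$ is singular, however small $h$ is. Summing local errors would cover only $\gamma>1/(k+1)$.

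## 4 Comparison with Existing Methods and Guarantees

We first compare DPM-Solver with black-box solvers, and then relate our results to earlier analyses.

### 4.1 Comparison with Traditional Runge–Kutta Methods

Lu et al. [1, Table 1] also apply RK methods in $\lambda$ to the variance-preserving ODE $dx_t/d\lambda=\sigma_t^2x_t-\sigma_t\epsilon$. These methods make errors even where $K=0$, and nothing damps those errors.

**Proposition 4.1 (RK errors add linearly).** *Apply an explicit $k$-stage RK method of order $k\le3$ to this ODE, with $\mu=\delta_0$, $\lambda_0=0$ and uniform steps. For all sufficiently small $h$ and all $\Lambda$ above a constant, its Hellinger error is at least $c\min\{1,\Lambda h^k\}$.*

The proof is in Appendix C. Take $\Lambda\asymp h^{-k}$ in fixed dimension. As $h\to0$, the RK error stays bounded away from zero on a point mass, while the error of DPM-Solver-$k$ tends to zero uniformly over all data.

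### 4.2 Existing Convergence Guarantees

The closest result is that of Huang, Huang and Lin [8]. For RK and exponential RK methods of order $k$ on compactly supported data, they bound the discretization error in total variation by $O(D(Dh)^k)$, with constants that depend on the support and the end time. This gives $D^{1+1/k}\delta^{-1/k}$ steps. Li et al. [9] obtain $\tilde O(D^{1+2/k}\delta^{-1/k})$ for another high-order scheme. For the exact model, Eq. (3.1) lowers the exponent to $1+1/(2k)$, uses a stronger distance, and has the optimal dependence on the end time. Unlike our results, those works also cover learned models.

For $k=1$, the total variation bounds $\tilde O(D/\delta)$ of [7], and their metric entropy versions [10], have a better dependence on the dimension than ours. Jain and Zhang [6] obtain the factor $\Lambda^{3/2}$ by adding fresh noise after each ODE step. Eq. (3.1) shows that DDIM attains this factor with no added noise.

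Jiao et al. [14] prove that the orders of first- and second-order solvers cannot be improved. Zhang [15] studies Wasserstein accuracy of terminal maps as the final noise level vanishes. Specially designed samplers reach high accuracy faster than any fixed-order method [12, 20]; our question concerns DPM-Solver itself.

### 4.3 Related Techniques

Lu et al. [11] bound the KL divergence of a diffusion ODE through the relative Fisher information, which they control by Grönwall's inequality. We start from the same two quantities and combine them in one functional, as is customary in hypocoercivity [19]. The new ingredient is the estimate of the local error in the seminorm $|\cdot|_K$. Polynomial approximation and holomorphic extension in the noise level appear in [12, 13]. Our lower bound follows the ideas behind Kakutani's theorem [17] and its analogue for Riesz products [18].

## 5 Conclusions

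We studied how the discretization errors of DPM-Solver accumulate across noise levels. They add in squares for every data distribution, which gives the sharp worst-case error $\sqrt\Lambda\,h^k$ and the threshold $\sum_ih_i^{2k+1}$ at time zero. This separates DPM-Solver from RK methods in $\lambda$ of the same order.

**Limitations.** We assume the exact noise prediction model. General model errors do not obey the square-root law: for a point mass, a constant bias in $\epsilon$ shifts $z$ in proportion to $\Lambda$. We do not claim that the power of $d$ is optimal, and our constants do not predict sample quality at ten function evaluations. Singularity in Corollary 3.4 concerns arbitrarily fine scales and is compatible with a small Wasserstein error.

## A Proof of Theorem 3.2

In this appendix, constants depend only on the solver. We use Schwarz's lemma in the following form: a holomorphic function that is bounded by $B$ on $|h|\le R$ and is $O(h^{k+1})$ at zero is bounded by $B(|h|/R)^{k+1}$.

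### A.1 Proof of Proposition 3.1

Since $W\le3|N|^2+3|N'|^2$, Cauchy–Schwarz gives
$$\mathbb Ee^{W/20}\le\mathbb Ee^{3|N|^2/10}=(5/2)^{D/2}\le e^{D/2}.$$

For the second bound, write $N=z-e^\lambda x$ and $N'=z-e^\lambda x'$. Put $\ell=\varphi(N)/p_\lambda(z)$ and $\ell'=\varphi(N')/p_\lambda(z)$. The triple $(x,x',z)$ has density $\ell\ell'$ with respect to $R=\mu\otimes\mu\otimes p_\lambda$. Hence
$$(\mathbb Ee^{W/20})^2\le\mathbb E_R\big[(\ell\ell')^{1/2}e^{W/10}\big]\ \mathbb E_R\big[(\ell\ell')^{3/2}\big].$$

Let $V=N-N'$, which does not depend on $z$, and let $U=(N+N')/2$. Then $\sqrt{\varphi(N)\varphi(N')}=\varphi(U)e^{-|V|^2/8}$ and $W=|V|^2+2|U\cdot V|$. For fixed $x,x'$, the integral over $z$ in the first factor is at most $2e^{(-1/8+1/10+1/50)|V|^2}\le2$.

For the second factor, use $(\int\ell^{3/2}d\mu)^2\le\int\ell^2d\mu\le\sup_x\ell$, which holds because $\int\ell\,d\mu=1$. This factor is then at most
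$$\int\sup_{x\in\operatorname{supp}\mu}\varphi(z-e^\lambda x)\,dz\le n_\lambda\int\varphi(U)e^{|U|/\sqrt D}\,dU\le4n_\lambda .$$
The last step uses $|U|/\sqrt D\le1+|U|^2/(4D)$. Thus $d_\lambda\le1+\frac12\log(8n_\lambda)$. ∎

### A.2 A Local Measure of the Posterior Spread

Fix a grid point $\lambda$ and define
$$\Theta(z)=1+\log\mathbb E[e^{W/40}\mid z]\ge1 .$$
Since $\int e^\Theta p_\lambda\le e^d$, we have
$$p_\lambda(\Theta>t)\le e^{d-t},\qquad\int\Theta^jp_\lambda\le C_jd^j.\tag{A.1}$$

Given $z$, put $X=\epsilon-N$, $X'=\epsilon-N'$ and $Y=|X|^2+|\epsilon\cdot X|$. Then $X$ has mean zero and covariance $K$. Averaging over $N'$ alone gives
$$\mathbb E'|N-N'|^2=|X|^2+\operatorname{tr}K,\qquad\mathbb E'\big(|N|^2-|N'|^2\big)=-2\epsilon\cdot X+|X|^2-\operatorname{tr}K .$$
Hence $Y\le2\mathbb E'W$, and Jensen's inequality yields
$$\mathbb E[e^{Y/80}\mid z]\le e^\Theta,\qquad\mathbb E[e^{Y/(80\Theta)}\mid z]\le e,\qquad\operatorname{tr}K\le80\Theta .\tag{A.2}$$

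The function $\Theta$ is locally Lipschitz. The $z$-gradient of the log posterior density of $(x,x')$ is $X+X'$, and $|\nabla_zW|\le2|X-X'|$. By Cauchy–Schwarz and Eq. (A.2), almost everywhere,
$$|\nabla\Theta|^2\le C\Theta e^{-2\Theta}\,\mathbb E[e^{W/20}\mid z].\tag{A.3}$$

### A.3 Estimates for One Step

For a step of size $h$, write
$$J=\nabla\Psi,\qquad J_*=\nabla\Phi,\qquad\Delta=\Psi-\Phi,\qquad u=J_*^{-1}\Delta,\qquad\theta=h\Theta .$$
Where $\det J>0$, the step changes the log-likelihood ratio by
$$f=\log p_\lambda-\log(p_{\lambda+h}\circ\Psi)-\log\det J .$$
The same expression with $\Phi$ in place of $\Psi$ is zero.

**Lemma A.1.** *There is $c_0>0$ such that the following hold on $\{\theta\le c_0\}$, for all $v\in\mathbb R^D$.*

*(a) $\|J-I\|\le1/2$, and $\Psi$ is injective on this set.*

*(b) $|v\cdot u|\le Ch\theta^k|v|_K$ and $|v\cdot\nabla f|\le C\theta^{k+1}|v|_K$.*

*(c) $f\le-p_\lambda^{-1}\operatorname{div}(p_\lambda u)+C\theta^{2k+2}$.*

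*(d) $|J^\top v|^2\ge(1-Ch^{2k+1})|v|^2+h|v|_K^2$ and $|J^\top v|_K\le2|v|_K$.*

*Proof.* Fix a point $z^\circ$. The quantities $\Theta$ and $K$, and all expectations, refer to the posterior at $(z^\circ,\lambda)$. Constants do not depend on $c_0$ until it is fixed in Step 6.

**Step 1: Reformulation.** Let $m(z,\lambda)=\mathbb E[x\mid z]$, so that $\epsilon=z-e^\lambda m$. Induction on $j$ in Eq. (2.2) gives
$$z^{(j)}=z+\sum_{l<j}A_{jl}\,e^\lambda m(z^{(l)},\lambda+\log\rho_l),\qquad\sum_{l<j}A_{jl}=\rho_j-1,$$
with analytic coefficients $A_{jl}=O(h)$. Consequently the solver, like the flow, commutes with translations of the data. We may therefore assume $m(z^\circ,\lambda)=0$. Then $z^\circ=\epsilon(z^\circ,\lambda)$ and $X=e^\lambda x$.

Define the weight
$$w(a,\rho)=\exp\Big(\rho\,a\cdot X+(\rho-1)z^\circ\cdot X-\tfrac12(\rho^2-1)|X|^2\Big).$$
Bayes' formula gives
$$p_{\lambda+\log\rho}(z^\circ+a)=p_\lambda(z^\circ)\,e^{-z^\circ\cdot a-a\cdot a/2}\,\mathbb Ew.\tag{A.4}$$
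The value $F=e^\lambda m(z^\circ+a,\lambda+\log\rho)$ and its Jacobian $L$ in $a$ are
$$F=\frac{\mathbb E[Xw]}{\mathbb Ew},\qquad L=\rho\Big(\frac{\mathbb E[XX^\top w]}{\mathbb Ew}-FF^\top\Big).$$
The displacements $a_j=z^{(j)}-z^\circ$ and their Jacobians obey
$$a_j=a_1+\sum_{l<j}A_{jl}F_l,\qquad J_j=I+\sum_{l<j}A_{jl}L_lJ_l,\tag{A.5}$$
where $F_l,L_l$ are evaluated at $(a_l,\rho_l)$. The flow obeys $\partial_ha=e^hF(a,e^h)$ and $\partial_hJ_*=e^hL(a,e^h)J_*$.

**Step 2: Holomorphic bounds.** Dot products of complex vectors are bilinear. Fix a real $v$, and let $a,\rho,t$ be complex with
$$|a|\le c_1\Theta^{-1/2},\qquad|\rho-1|\le c_1/\Theta,\qquad|t|\,|v|_K\le c_1 .$$
We allow $w$ to be replaced by $w_t=(1+\rho t\,v\cdot X)w$ in the formulas for $F$ and $L$.

The exponent of $w$ has modulus at most $Cc_1(1+Y/\Theta)$. For small $c_1$, Eq. (A.2) gives $\|(1+Y/\Theta)(w-1)\|_{L^2}\le Cc_1$. By Cauchy–Schwarz, $\mathbb E[(1+Y/\Theta)|w_t-1|]\le Cc_1$. Fix $c_1$ so that this is at most $1/2$. Then $F$, $L$ and $\log\mathbb Ew_t$ are holomorphic, and
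$$|F|\le C\sqrt\Theta,\qquad|z^\circ\cdot F|\le C\Theta,\qquad\|L\|_1\le C\Theta,$$
where $\|\cdot\|_1$ is the nuclear norm. At $t=0$, Cauchy–Schwarz also gives
$$|v\cdot F|\le C|v|_K,\qquad|Lv|\le C\sqrt\Theta\,|v|_K.\tag{A.6}$$

Take $|a_1|\le\frac12c_1\Theta^{-1/2}$ and complex $h$ with $|h|\le c_2/\Theta$, where $c_2$ is small. By induction in Eq. (A.5), all stages stay in the above domain, and
$$|a_j-a_1|\le C|h|\sqrt\Theta,\qquad|z^\circ\cdot(a_j-a_1)|\le C|h|\Theta,\qquad\|J_j-I\|_1\le C|h|\Theta\le\tfrac12.\tag{A.7}$$
At $t=0$, Eq. (A.6) and the symmetry of $L$ further give
$$|v\cdot(a_j-a_1)|\le C|h||v|_K,\qquad|(J_j-I)v|+|(J_j-I)^\top v|\le C|h|\sqrt\Theta\,|v|_K.\tag{A.8}$$
The flow is holomorphic on the same disc by Cauchy's existence theorem. Integration along rays shows that it satisfies the same bounds.

Both $\Psi$ and $\Phi$ are smooth in $(z,h)$. Their Taylor coefficients in $h$ agree through order $k$ for every $z$, so the same holds for their $z$-derivatives. Schwarz's lemma now gives, at $z^\circ$,
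$$|\Delta|\le C\theta^{k+1}\Theta^{-1/2},\qquad\|\nabla\Delta\|_1\le C\theta^{k+1}.\tag{A.9}$$

**Step 3: Proof of (a).** The norm bound is in Eq. (A.7). Suppose that $\Psi(z^\circ)=\Psi(z')$, with the points ordered so that $\Theta(z')\le\Theta(z^\circ)$. Applying Eq. (A.9) at both points gives
$$|z^\circ-z'|\le|\Phi(z^\circ)-\Phi(z')|=|\Delta(z^\circ)-\Delta(z')|\le Cc_0^{k+1}\Theta^{-1/2}.$$
For small $c_0$, the point $z'$ thus lies in the ball about $z^\circ$ on which $\|J-I\|\le1/2$. Hence $z'=z^\circ$.

**Step 4: Proof of (b).** We have $v\cdot u=v\cdot\Delta-((J_*-I)^\top v)\cdot u$. By Eqs. (A.7) and (A.8), this is bounded by $C|v|_K/\Theta$ on the disc $|h|\le c_2/\Theta$. Schwarz's lemma gives the first estimate.

For the second, take $z=z^\circ+tv$ with $t$ real, and let $a=\Psi(z)-z$. Eq. (A.4) gives
$$f(z)=z^\circ\cdot a+t\,v\cdot a+\tfrac12a\cdot a+\log\mathbb Ew(tv,1)-\log\mathbb Ew(tv+a,e^h)-\log\det J .$$
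Note that $w(tv+a,\rho)=e^{\rho t\,v\cdot X}w(a,\rho)$. Thus $a$ and $J$ are computed by Eq. (A.5) with $a_1=0$ and with this extra factor in every weight.

Replacing that factor by $1+\rho t\,v\cdot X$ changes no first derivative at $t=0$. Therefore $v\cdot\nabla f(z^\circ)=\partial_t\tilde f(h,0)$, where
$$\tilde f(h,t)=z^\circ\cdot a+t\,(v\cdot a)|_{t=0}+\tfrac12a\cdot a-\log\mathbb Ew_t(a,e^h)-\operatorname{tr}\log J,$$
and $a,J$ are now computed with $w_t$. By Step 2, $\tilde f$ is holomorphic and bounded by $C$ for $|h|\le c_2/\Theta$ and $|t||v|_K\le c_1$. Cauchy's estimate gives $|\partial_t\tilde f(h,0)|\le C|v|_K$. This function is $O(h^{k+1})$, so Schwarz's lemma proves the second estimate.

**Step 5: Proof of (c).** Put $Q=J_*^{-1}\nabla\Delta$. Subtracting the identity for the exact flow gives
$$f=\log p_{\lambda+h}(\Phi)-\log p_{\lambda+h}(\Phi+\Delta)-\log\det(I+Q).$$
The Hessian of $-\log p_{\lambda+h}$ is at most $I$. Hence
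$$f\le\epsilon(\Phi,\lambda+h)\cdot\Delta-\operatorname{tr}Q+\tfrac12|\Delta|^2+C\|Q\|_1^2 .$$
The first two terms equal $-p_{\lambda+h}^{-1}\operatorname{div}(p_{\lambda+h}\,\Delta\circ\Phi^{-1})$, evaluated at $\Phi$. The map $\Phi$ carries $p_\lambda$ to $p_{\lambda+h}$ and carries the vector field $u$ to $\Delta\circ\Phi^{-1}$. These terms therefore equal $-p_\lambda^{-1}\operatorname{div}(p_\lambda u)$. Eq. (A.9) bounds the remaining terms.

**Step 6: Proof of (d).** Now $h$ is real, $t=0$ and $a_1=0$. At each stage, $|\log w|\le Ch(\Theta+Y)$, so $\|w-1\|_{L^2}\le Cc_0$. Since $\mathbb EX=0$, this gives $|v\cdot F_l|\le Cc_0|v|_K$.

On the event $Y\le320c_0/h$, we have $|w-1|\le Cc_0$. On its complement, Eq. (A.2) gives
$$\mathbb E\big[Y|w-1|;\,Y>320c_0/h\big]\le C\,\mathbb E\big[e^{Y/160};\,Y>320c_0/h\big]\le Ce^{\Theta-2c_0/h}\le Ce^{-c_0/h}.$$
Together with $(v\cdot X)^2\le|v|^2Y$, these estimates imply
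$$\big|v^\top L_lv-|v|_K^2\big|\le Cc_0|v|_K^2+Ce^{-c_0/h}|v|^2 .$$

Write $A_l=A_{S+1,l}$, so that $\sum_lA_l\ge h$ and $\sum_l|A_l|\le Ch$. Using Eqs. (A.6) and (A.8),
$$v^\top(J-I)v=\sum_lA_l\big[v^\top L_lv+(L_lv)\cdot(J_l-I)v\big]\ge h(1-Cc_0)|v|_K^2-Che^{-c_0/h}|v|^2 .$$
Eqs. (A.2) and (A.8) also give $|(J-I)^\top v|_K\le Cc_0|v|_K$. Fix $c_0$ small enough for the previous steps and with $Cc_0\le1/2$. Then (d) follows from $|J^\top v|^2\ge|v|^2+2v^\top(J-I)v$ and $e^{-c_0/h}\le Ch^{2k}$. ∎

### A.4 Accumulation over All Steps

Since $H^2\le2$, we may assume that $\sum_i(dh_i)^{2k+1}$ is below a small constant. In particular, we may assume $dh_i\le c_0/4$ for all $i$.

Write $p_i=p_{\lambda_i}$. We construct functions $r_i\ge0$, starting from $r_0=1$, such that $\sqrt{r_i}$ is Lipschitz and $r_ip_i\le q_i$ as measures. For such a function $r$, with $p$ the density at the same level, define
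$$\mathcal G(r)=\int(r\log r-r+1)\,p+\Big(1-\int rp\Big),\qquad\mathcal I(r)=4\int|\nabla\sqrt r|^2p .$$
Both terms of $\mathcal G$ are nonnegative. We have $(\sqrt r-1)^2\le r\log r-r+1$, and $rp\le q$ implies $H^2(q,rp)\le1-\int rp$. Therefore
$$H^2(q_M,p_M)\le2\,\mathcal G(r_M).\tag{A.10}$$

**Truncation.** Consider step $i$, with $h=h_i$, $p=p_{i-1}$ and $r=r_{i-1}$. Choose $R$ such that $p(|z|>R-1)\le h^{2k+1}$, and put
$$\chi=\min\big\{1,\ (c_0/h-1-\Theta)_+,\ (R-|z|)_+\big\},\qquad s=\min\{r,3\chi^2\}.$$
Eqs. (A.1) and (A.3), with $d\le c_0/(4h)$, give
$$p(\chi<1)+\int|\nabla\chi|^2p\le Ch^{2k+1}.$$

We can write $\mathcal G(r)=\int\psi(r)p$ with $\psi(r)=r\log r-2r+2$. This function increases on $[3,\infty)$, is at least $-1$ everywhere, and is at most $2$ on $[0,3]$. Thus $\psi(s)\le\psi(r)$ where $\chi=1$, and $\psi(s)\le\psi(r)+3$ elsewhere. Also, $|\nabla\sqrt s|^2\le|\nabla\sqrt r|^2+3|\nabla\chi|^2$ almost everywhere. Hence
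$$\mathcal G(s)\le\mathcal G(r)+Ch^{2k+1},\qquad\mathcal I(s)\le\mathcal I(r)+Ch^{2k+1}.\tag{A.11}$$

**Transport.** Define $r_i$ by $r_ip_i=\Psi_\#(sp)$, which is at most $q_i$. The support of $s$ is a compact subset of the open set $\{\theta<c_0\}$. By Lemma A.1(a), $\Psi$ is a diffeomorphism on this set. So $r_i\circ\Psi=se^f$ there, and $\sqrt{r_i}$ is Lipschitz with compact support.

On $\{s>0\}$, put $\xi=\nabla\log s$ and $\xi'=(\nabla\log r_i)\circ\Psi$. Then
$$J^\top\xi'=\xi+\nabla f,\qquad\mathcal I(s)=\int|\xi|^2sp,\qquad\mathcal I(r_i)=\int|\xi'|^2sp .$$
Lemma A.1(b) and Eq. (A.2) imply $|\nabla f|^2+h|\nabla f|_K^2\le C\Theta\theta^{2k+2}$. Applying Lemma A.1(d) to $\xi'$, and then (b) to $\xi$, we obtain
$$\begin{aligned}(1-Ch^{2k+1})|\xi'|^2&\le|\xi+\nabla f|^2-\tfrac h4|\xi+\nabla f|_K^2\\&\le|\xi|^2-\tfrac h8|\xi|_K^2+C\theta^{k+1}|\xi|_K+C\Theta\theta^{2k+2}\\&\le|\xi|^2-\tfrac h{16}|\xi|_K^2+C\Theta\theta^{2k+1}.\end{aligned}\tag{A.12}$$

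Transport preserves mass. Lemma A.1(c), integration by parts and Lemma A.1(b) therefore give
$$\begin{aligned}\mathcal G(r_i)-\mathcal G(s)=\int f\,sp&\le\int\big(u\cdot\xi+C\theta^{2k+2}\big)sp\\&\le\int\Big(\frac h{16d}|\xi|_K^2+Cdh\,\theta^{2k}+C\theta^{2k+2}\Big)sp .\end{aligned}\tag{A.13}$$

**Summation.** Integrate Eq. (A.12) against $sp/d$ and add Eq. (A.13). The terms containing $|\xi|_K^2$ cancel. Put $\mathcal F_i=\mathcal G(r_i)+\mathcal I(r_i)/d$. Using $s\le3$, Eq. (A.1) and Eq. (A.11), we get
$$(1-Ch_i^{2k+1})\,\mathcal F_i\le\mathcal F_{i-1}+C(dh_i)^{2k+1}.$$
Since $\mathcal F_0=0$ and $\sum_ih_i^{2k+1}$ is small, $\mathcal F_M\le C\sum_i(dh_i)^{2k+1}$. Eq. (A.10) completes the proof. ∎

## B Proof of Theorem 3.3

We use the coordinate $y=e^{-\lambda}z$ and write $\sigma=e^{-\lambda}$. All densities and maps are expressed in this coordinate. Thus
$$p_\lambda=\mu_**\mathcal N(0,\sigma^2),\qquad\epsilon=-\sigma\,\partial_y\log p_\lambda,\qquad dy/d\lambda=-e^{-\lambda}\epsilon .$$
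The amplitude $\beta$ is small, $b$ is a multiple of $4$, and $L=\log b$. Constants are independent of $\beta$ and $b$ until these are fixed in Section B.3.

### B.1 Expansion of the Noise Prediction Model

**Lemma B.1.** *Let $G(\tau)=\exp(-\tau-\frac12e^{-2\tau})$. Fix $y^\circ\in\mathbb R$ and $\lambda^\circ\ge0$, and put $\sigma^\circ=e^{-\lambda^\circ}$. On the complex domain $|y-y^\circ|<\sigma^\circ$, $|\lambda-\lambda^\circ|<1/4$, the model $\epsilon$ is holomorphic, is $O(\beta)$, and satisfies*
$$\epsilon(y,\lambda)=\beta\sum_{n\ge1}G(\lambda-nL)\sin(b^ny)+O(\beta^2).$$

*Proof.* Let $n_0\ge0$ be the largest integer with $b^{n_0}\sigma^\circ\le1$. Write $\mu_*\propto P\nu$, where $P$ consists of the envelope and the factors with $n\le n_0$.

For $|\operatorname{Im}\zeta|\le\sigma^\circ$ and $n\le n_0$, the differences $\delta_n(\zeta)=\cos(b^n(y^\circ+\zeta))-\cos(b^ny^\circ)$ satisfy $\sum_{n\le n_0}|\delta_n|\le C|\zeta|/\sigma^\circ$. The envelope changes by a factor $\exp(O(\beta^2|\zeta|))$. Hence
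$$\frac{P(y^\circ+\zeta)}{P(y^\circ)}=1+\beta\sum_{n\le n_0}\delta_n(\zeta)+O\big(\beta^2e^{C|\zeta|/\sigma^\circ}\big).$$

The Fourier series of $\nu$ is $1+\beta\sum_{n>n_0}\cos(b^nx)$ plus terms with coefficients $O(\beta^2)$. Its frequencies are distinct multiples of $b^{n_0+1}>1/\sigma^\circ$.

Multiply the two expansions and convolve with the Gaussian kernel term by term. In each remainder term of frequency $\omega$, shifting the contour by $\pm i\sigma^\circ$ gains a factor $e^{-\sigma^\circ|\omega|}$. These factors have a bounded sum. For $|y-y^\circ|<2\sigma^\circ$, we find that $p_\lambda(y)$ is a constant multiple of
$$1+\beta\Big[\sum_{n\ge1}e^{-b^{2n}\sigma^2/2}\cos(b^ny)-\sum_{n\le n_0}\cos(b^ny^\circ)\Big]+O(\beta^2),$$
and that the bracket is $O(1)$. Take the logarithm and differentiate, using Cauchy's estimate for the remainder. ∎

### B.2 Expansion of the Local Error

For a model that does not depend on $y$, DPM-Solver-$k$ is a quadrature rule. Let $E(\tau,h)$ be the value of this rule for $\int_\tau^{\tau+h}e^{-s}G(s)\,ds$, minus the integral. Schwarz's lemma on $|h|\le1/8$ gives
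$$E(\tau,h)=h^{k+1}\kappa(\tau)+O(h^{k+2}e^{-|\tau|}),\qquad|\kappa(\tau)|\le Ce^{-|\tau|}.$$
By Taylor expansion, $\kappa=e^{-\tau}P_k(\partial_\tau)G$ for a polynomial $P_k$ that depends only on the rule. Integration by parts yields
$$\int_{\mathbb R}\kappa=P_k(1)\int_{\mathbb R}e^{-\tau}G(\tau)\,d\tau=P_k(1).$$

To compute $P_k(1)$, replace $G(s)$ by $e^s$, so that the exact integral is $h$. The three rules return
$$1-e^{-h},\qquad2\sinh\tfrac h2,\qquad e^{-h}\Big[e^h-1+\tfrac32\Big(\tfrac{e^h-1}h-1\Big)(e^{2h/3}-1)\Big].$$
Expanding them gives
$$P_1(1)=-\tfrac12,\qquad P_2(1)=\tfrac1{24},\qquad P_3(1)=\tfrac1{108}.\tag{B.1}$$

Now consider a step for $\mu_*$ from $\lambda\ge0$, with complex $|h|\le1/8$ and $|\operatorname{Im}y|\le\sigma/2$. By Lemma B.1, the stages and the flow move $y$ by $O(\beta\sigma|h|)$. Freezing the spatial argument of $\epsilon$ at $y$ therefore costs $O(\beta^2\sigma)$. Both $\Delta=\Psi-\Phi$ and $E$ are $O(h^{k+1})$, so Schwarz's lemma gives $\Delta=O(\beta\sigma h^{k+1})$ and
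$$\Delta(y)=-\beta\sum_{m\ge1}b^{-m}\sin(b^my)\,E(\lambda-mL,h)+O(\beta^2\sigma h^{k+1}).$$
Moreover, $\Psi'$ and $\Phi'$ are $1+O(\beta h)$ for $|\operatorname{Im}y|\le\sigma/4$. In particular, $\Psi$ is an increasing bijection of $\mathbb R$ for real $h$.

Define
$$\vartheta=\frac{p_{\lambda+h}(\Psi)\,\Psi'}{p_\lambda}-1=\frac{p_{\lambda+h}(\Psi)}{p_{\lambda+h}(\Phi)}\Big(1+\frac{\Delta'}{\Phi'}\Big)-1 .$$
The density ratio on the right is $\exp(O(\beta|\Delta|/\sigma))$. Cauchy's estimates therefore give, for real $y$,
$$\vartheta=-\beta\sum_{m\ge1}\cos(b^my)\,E(\lambda-mL,h)+O(\beta^2h^{k+1}),\qquad|\vartheta|+\sigma|\vartheta'|\le C\beta h^{k+1}.\tag{B.2}$$

### B.3 The Error at One Scale

Fix $n\ge1$ with $\lambda_0\le nL<\lambda_M$, and put $\ell=b^{-n}$. The *cells of level $n$* are the intervals $2\pi\ell\,[j,j+1)$ with $j\in\mathbb Z$. Fix a cell $I$, and let $I^+$ and $I^-$ be its first and second quarters. Both are unions of cells of level $n+1$.

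Let $I_i$ and $I_i^\pm$ be the preimages of these intervals under steps $i+1,\dots,M$ of the solver. Then $q_M(I^\pm)=p_{\lambda_0}(I_0^\pm)$. Telescoping gives
$$\mathcal R:=\log\frac{p_{\lambda_M}(I^+)}{q_M(I^+)}-\log\frac{p_{\lambda_M}(I^-)}{q_M(I^-)}=\sum_{i=1}^MT_i,\qquad T_i=\log\frac{1+\langle\vartheta_i\rangle_+}{1+\langle\vartheta_i\rangle_-},$$
where $\langle\cdot\rangle_\pm$ is the $p_{\lambda_{i-1}}$-average over $I_{i-1}^\pm$.

For step $i$, write $\tau=\lambda_{i-1}-nL$, so that $\sigma=\ell e^{-\tau}$. We use two facts.

- **(F1)** The endpoints of $I_{i-1}$ and $I^\pm_{i-1}$ lie within $C\beta\sigma$ of those of $I$ and $I^\pm$. This follows by summing the displacements of the remaining steps.
- **(F2)** On intervals of length at most $8\ell$, the oscillation of $\log p_{\lambda_{i-1}}$ is at most $C\beta(1+|\tau|)$. For $\tau\le0$, this follows from $|\epsilon|\le C\beta$. For $\tau>0$, transport $p_{nL}$ by the exact flow, which has displacement $O(\beta\ell)$ and derivative $e^{O(\beta\tau)}$.

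If $\tau<0$, then (F1) and $\Psi'=1+O(\beta h)$ give $|I_{i-1}|\le C\ell e^{C\beta|\tau|}$. The bound on $\vartheta'$ in Eq. (B.2) yields $|T_i|\le C\beta h_i^{k+1}|I_{i-1}|/\sigma$.

If $\tau\ge0$, we use
$$\int_{I^\pm_{i-1}}\vartheta_i\,p_{\lambda_{i-1}}=p_{\lambda_i}(\Psi I^\pm_{i-1})-p_{\lambda_i}(\Phi I^\pm_{i-1}).$$
The endpoints of the two image intervals differ by $O(\beta\sigma h_i^{k+1})$. So (F1) and (F2) give $|\langle\vartheta_i\rangle_\pm|\le C\beta h_i^{k+1}(\sigma/\ell)e^{C\beta\tau}$.

In both cases, for small $\beta$,
$$|T_i|\le C\beta h_i^{k+1}e^{-|\tau|/2}.\tag{B.3}$$

On a bounded range $|\tau|\le\tau_*$, we can be more precise. The terms $m\ne n$ in Eq. (B.2) contribute $O_{\tau_*}(\beta h_i^{k+1}/b)$. By (F1) and (F2), $\langle\cos(b^ny)\rangle_\pm=\pm2/\pi+O_{\tau_*}(\beta)$. Hence
$$T_i=-\frac{4\beta}\pi h_i^{k+1}\Big(\kappa(\tau)+O_{\tau_*}(\beta+b^{-1}+h_i)\Big).\tag{B.4}$$

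Define $\omega(\lambda)=h_i^k$ on $[\lambda_{i-1},\lambda_i)$, and $\omega=0$ outside $[\lambda_0,\lambda_M)$. First choose $\tau_*$ large, and then choose $\beta$, $b^{-1}$ and $h_*$ small. Eqs. (B.1), (B.3) and (B.4), with the continuity of $\kappa$, give
$$\mathcal R=-\frac{4\beta}\pi\int\omega(\lambda)\big(\kappa(\lambda-nL)+\eta(\lambda)\big)\,d\lambda,\qquad|\eta(\lambda)|\le\frac{|P_k(1)|}{16}e^{-|\lambda-nL|/4}.$$
The parameters are now fixed, and constants may depend on them.

Since $\int|\eta|\le|P_k(1)|/2$, replacing $\omega(\lambda)$ by $\omega_n=\omega(nL)$ yields
$$|\mathcal R|\ge(c\,\omega_n-Cv_n)_+,\qquad v_n=\int e^{-|\lambda-nL|/4}\,|d\omega|(\lambda).\tag{B.5}$$
This holds for every cell of level $n$.

### B.4 Accumulation over All Scales

Pulling $I^\pm$ back by the exact flow to $\lambda=nL$ shows that $p_{\lambda_M}(I^\pm\mid I)=\frac14+O(\beta)$. Consider the conditional laws of $q_M$ and $p_{\lambda_M}$ on the level-$(n+1)$ cells of $I$, and let $H_I$ be their Hellinger distance. Then
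$$\Big|\sqrt{q_M(I^\pm\mid I)}-\sqrt{p_{\lambda_M}(I^\pm\mid I)}\Big|\le H_I,$$
so $H_I\ge c\min\{1,|\mathcal R|\}$.

Let $\mathcal A_n=\sum_I\sqrt{q_M(I)\,p_{\lambda_M}(I)}$, where the sum is over the cells of level $n$. Refining a cell $I$ multiplies its contribution by $1-H_I^2/2$. Eq. (B.5) and $\omega_n\le h_{\max}^k$ thus give
$$\mathcal A_{n+1}\le\mathcal A_n\exp\big(-c\,\omega_n^2+Ch_{\max}^kv_n\big).$$
This also holds for levels with $nL\notin[\lambda_0,\lambda_M)$, where $\omega_n=0$.

The steps are monotone, so $\omega$ has total variation $2h_{\max}^k$. Hence $\sum_nv_n\le Ch_{\max}^k$, and
$$\mathcal A_{n+1}\le\exp\Big(-c\sum_{m=1}^n\omega_m^2+Ch_{\max}^{2k}\Big).\tag{B.6}$$
Similarly, $\omega^2$ has total variation $2h_{\max}^{2k}$, so
$$\sum_{m\ge1}\omega_m^2\ge\frac1L\int\omega^2-Ch_{\max}^{2k}=\frac1L\sum_ih_i^{2k+1}-Ch_{\max}^{2k}.$$
By Cauchy–Schwarz, $1-\frac12H^2(q_M,p_{\lambda_M})\le\mathcal A_n$ for every $n$. This proves Theorem 3.3. ∎

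### B.5 Proof of Corollary 3.4

In the coordinate $y$, the exact laws converge weakly to $\mu$. Part 1 follows from Theorem 3.2, Proposition 3.1 and the joint lower semicontinuity of $H^2$ under vague convergence.

For part 2, step $i$ moves $y$ by $O(h_ie^{-\lambda_{i-1}})$. These displacements are summable, so the iterates converge. Let $q_\infty$ be the law of the limit under exact initialization.

Fix $n$ and let $M\to\infty$ in Eq. (B.6). The endpoints of the cells form a $\mu_*$-null set. The portmanteau theorem on the open cells and Fatou's lemma therefore give
$$\int\sqrt{dq_\infty\,d\mu_*}\le\exp\Big(-c\sum_{m=1}^n\omega_m^2+Ch_{\max}^{2k}\Big).$$
If $\sum_ih_i^{2k+1}=\infty$, the right side tends to zero as $n\to\infty$. Hence $q_\infty\perp\mu_*$. Since $p_{\lambda_0}>0$, any other absolutely continuous initial law has a limit law that is absolutely continuous with respect to $q_\infty$. That law is singular as well. ∎

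## C Proof of Proposition 4.1

For $\mu=\delta_0$, we have $\epsilon=x_t/\sigma_t$, and the ODE becomes
$$\frac{dx_t}{d\lambda}=-\frac{x_t}{1+e^{-2\lambda}} .$$
One RK step multiplies $x_t$ by the exact factor times $\exp\big(h^{k+1}g(h,e^{-2\lambda})\big)$. Here $g$ is smooth on $[0,h_0]\times[0,1]$ for some $h_0>0$.

When the second argument of $g$ is zero, the RK factor is $\sum_{j\le k}(-h)^j/j!$ and the exact factor is $e^{-h}$. Thus $g(0,0)=(-1)^k/(k+1)!$.

The output is a centered Gaussian whose standard deviation is $e^s$ times the correct one, where
$$s=h^k\big[\Lambda\,(g(0,0)+O(h))+O(1)\big].$$
Hence $|s|\ge c\Lambda h^k$ for small $h$ and large $\Lambda$. The claim follows from $1-\frac12H^2=(\cosh s)^{-D/2}$. ∎
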